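# Sharp Learning Theory for Linear Combinations of Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel learning selects the kernel of a large-margin classifier from the data. In its original semidefinite formulation, the kernel ranges over the positive semidefinite linear combinations of $p$ base kernels, with coefficients of either sign. Srebro and Ben-David (2006) bounded the sample complexity at margin $\gamma$ by $p+\gamma^{-2}$, up to logarithms, and left open whether this is the true order. We show that the true order is $\sqrt p/\gamma+\gamma^{-2}$. Our upper and lower bounds match up to universal constants, in both the agnostic and the realizable setting. In particular, at a fixed margin, $n$ examples suffice to combine $o(n^2)$ kernels. The proof rests on a localized maximal inequality for unions of ellipsoids indexed by a linear space of matrices. The same inequality gives the minimax rate $n^{-1/2}+p^{1/3}n^{-2/3}$ for regression with a learned kernel.

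## 1 Introduction

The accuracy of a kernel method depends on its kernel, so it is natural to let the data choose it. Lanckriet et al. [14] proposed to fix $p$ base kernels and to optimize the margin over all their normalized, positive semidefinite linear combinations. This search is a semidefinite program. With a fixed kernel, learning at margin $\gamma$ takes on the order of $\gamma^{-2}$ examples. The basic statistical question is how many more are needed when the same sample also selects the kernel.

For *convex* combinations, order $\gamma^{-2}\log p$ examples suffice [8, 11]. Those proofs use the fact that the family has only $p$ extreme points. With *signed* coefficients, the family is a section of the semidefinite cone and can have infinitely many. Srebro and Ben-David [16] showed that the bound of [14] for this case is always vacuous. They proved instead that $\widetilde O(p+\gamma^{-2})$ examples suffice, and left open whether this additive form is the true behavior. To our knowledge, their bound for signed combinations has been neither improved nor matched.

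In this paper, we settle the question. We study *Linear Kernel Learning*,

$$
\min_{K\in\mathcal K}\ \min_{\|f\|_K\le 1}\ \widehat L_\gamma(f), \tag{LKL}
$$

where $\mathcal K$ is the set of normalized kernels in the span of $p$ base kernels and $\widehat L_\gamma$ is the empirical margin error. We show that its statistical cost is governed by

$$
D(p,\gamma):=\frac{\sqrt p}{\gamma}+\frac1{\gamma^2}.
$$

When $p>\gamma^{-2}$, the additive bound is therefore too large by a factor of order $\gamma\sqrt p$, whatever the base kernels.

**Contributions.** We prove a *uniform margin bound* of order $\sqrt{D(p,\gamma)/n}$, with no logarithmic factor and no condition on the coefficients. It also holds in the transductive setting of [14], where only the trace of the kernel matrix is constrained. A matching construction then determines the *worst-case sample complexity*, agnostic and realizable, up to universal constants. We also obtain the *minimax rate for regression*, which a semidefinite program attains. All the upper bounds come from one *localized maximal inequality*.

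**Organization of the paper.** Section 2 sets up (LKL) and gives examples. Section 3 describes its predictions on a finite sample. Section 4 states the bounds, outlines the main proof, and draws the consequences. Complete proofs are in the appendices.

## 2 Linear kernel learning

### 2.1 Problem formulation

Let $K_1,\dots,K_p$ be symmetric real functions on $\mathcal X\times\mathcal X$. Define

$$
\mathcal K:=\Big\{K=\sum_{j=1}^p\mu_jK_j:\ \mu\in\mathbb R^p,\ K\text{ is positive semidefinite},\ \sup_xK(x,x)\le1\Big\},
$$

$$
\mathcal F:=\bigcup_{K\in\mathcal K}\{f\in\mathcal H_K:\|f\|_K\le1\},
$$

where $\mathcal H_K$ is the reproducing kernel Hilbert space of $K$. For a distribution $\mathbb P$ on $\mathcal X\times\{\pm1\}$ and a sample $(x_i,y_i)_{i\le n}$, set

$$
L(f):=\mathbb P(yf(x)\le0),\qquad L_\gamma(f):=\mathbb P(yf(x)<\gamma),\qquad \widehat L_\gamma(f):=\frac1n\sum_{i=1}^n\mathbf 1\{y_if(x_i)<\gamma\}.
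$$

Points $x_1,\dots,x_d$ are *$\gamma$-shattered* if there are thresholds $t_i$ such that, for every $\xi\in\{\pm1\}^d$, some $f\in\mathcal F$ satisfies $\xi_i(f(x_i)-t_i)\ge\gamma$ for all $i$. The largest such $d$ is denoted by $\operatorname{fat}_\gamma(\mathcal F)$.

**Assumptions.** We use only the following two conditions.

- **(A)** The base kernels are fixed in advance, and the classification examples are drawn i.i.d. from $\mathbb P$.
- **(B)** The base kernels, the suprema over $\mathcal F$ and the learning rules below are measurable. This is automatic when $\mathcal X$ is countable.

**Remark 2.1.** The family in [16] also imposes $\sum_j\mu_j=1$. Our upper bounds do not need this constraint, and our lower bounds respect it. A bound $K(x,x)\le\kappa$ is handled by replacing $\gamma$ with $\gamma/\sqrt\kappa$. An intercept in $[-1,1]$ is handled by adding the constant kernel to the base kernels and halving $\gamma$.

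### 2.2 Examples of (LKL) in machine learning

**Learning a spectral profile.** A signed combination of Gaussian kernels with different bandwidths is positive semidefinite whenever its Fourier transform is nonnegative. This allows band-pass kernels, which no convex combination of these kernels can produce.

**Learning task relations.** For $N$ tasks, consider $K((x,t),(x',t'))=k(x,x')\Omega_{tt'}$, where $k$ is a fixed normalized kernel and $\Omega$ is a learned correlation matrix. Here $p\le N^2$. The additive bound is of order $N^2+\gamma^{-2}$, whereas $D(p,\gamma)\le N/\gamma+\gamma^{-2}$.

## 3 Finite-sample description of (LKL)

Let $\mathbb S^n$ be the space of real symmetric $n\times n$ matrices. For a linear subspace $V\subset\mathbb S^n$, define

$$
V_1:=\{K\in V:K\succeq0,\ \operatorname{tr}K\le1\},
$$

$$
\mathcal U(V):=\{u\in\mathbb R^n:uu^\top\preceq K\text{ for some }K\in V_1\},\qquad \mathcal U_r(V):=\{u\in\mathcal U(V):\|u\|\le r\}.
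$$

Thus $\mathcal U(V)$ is a union of ellipsoids, one for each $K\in V_1$. Given points $\mathbf x=(x_1,\dots,x_n)$, let $V_{\mathbf x}$ be the span of the $p$ base Gram matrices.

**Proposition 3.1 (Attainable predictions).** *The set $\mathcal U(V)$ is compact, convex, symmetric and contained in the unit ball. Moreover, $(f(x_i))_{i\le n}\in\sqrt n\,\mathcal U(V_{\mathbf x})$ for every $f\in\mathcal F$.*

The proof is in Appendix B. The set $\sqrt n\,\mathcal U(V_{\mathbf x})$ is exactly the set of unit-norm predictions allowed by the constraints $K\succeq0$ and $\operatorname{tr}K\le n$ on the kernel matrix. We measure a bounded set $U$ by its *Gaussian width* $w(U):=\mathbb E\sup_{u\in U}\langle g,u\rangle$, where $g$ is a standard Gaussian vector.

**Limits of existing techniques.** The argument of [16] discretizes the kernel family, and so pays for each of its $p$ dimensions. The Rademacher chaos bounds of [19] give $\widetilde O(p/\gamma^2)$ examples. A second-moment computation, similar to one in [8], gives $w(\mathcal U(V))=O(p^{1/4})$, which is sharp for $V=\mathbb S^n$. By contraction it yields $O(\sqrt p/\gamma^2)$ examples. None of these reaches $D(p,\gamma)$. For instance, at $p=\gamma^{-4}$ the best of them is $\gamma^{-4}$, while $D(p,\gamma)$ is of order $\gamma^{-3}$.

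## 4 Generalization bounds for (LKL)

Throughout, $C$ and $c$ are positive universal constants whose values may change. The symbol $\asymp$ denotes equality up to such constants.

### 4.1 Margin bounds and a maximal inequality

**Theorem 4.1 (Margin bounds).** *Fix $\gamma>0$ and $\delta\in(0,1)$, and put*

$$
\varepsilon_n:=C\sqrt{\frac{\sqrt p/\gamma+\gamma^{-2}+\log(1/\delta)}{n}}.
$$

*Under Assumptions (A) and (B), each of the following holds with probability at least $1-\delta$.*

1. *(Induction.) Every $f\in\mathcal F$ satisfies $L(f)\le\widehat L_\gamma(f)+\varepsilon_n$.*
2. *(Transduction.) Given $2n$ examples with inputs $\mathbf x$, every $v\in\sqrt{2n}\,\mathcal U(V_{\mathbf x})$ satisfies*

$$
\frac1n\sum_{i=n+1}^{2n}\mathbf 1\{y_iv_i\le0\}\le\frac1n\sum_{i=1}^{n}\mathbf 1\{y_iv_i<\gamma\}+\varepsilon_n .
$$

Both bounds are uniform, so they apply however the kernel is selected. They are derived in Appendix D from the following result.

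**Theorem 4.2 (Localized maximal inequality).** *For all $n,p\ge1$, every subspace $V\subset\mathbb S^n$ of dimension at most $p$, and every $r>0$,*

$$
w(\mathcal U_r(V))\le C\sqrt{1+r\sqrt p}.
$$

**Role of $r$.** At $r=1$ we recover the global width $p^{1/4}$. For $r\le p^{-1/2}$ the bound is a constant, as it is for a single kernel. Learning at margin $\gamma$ depends on the scale $r=\gamma$, where the theorem reads $w(\mathcal U_\gamma(V))^2/\gamma^2\le C\,D(p,\gamma)$.

### 4.2 General proof strategy for Theorem 4.2

We first treat the case $n=p$, with a free parameter $\lambda\ge2$. The full proof is in Appendices B and C.

**Step 1: rescaling.** For an orthonormal basis $(A_j)$ of $V$, the matrix $\sum_jA_j^2$ has trace at most $p$, but its operator norm may be large. We rescale at most $p/\lambda$ directions of $\mathbb R^n$ so that a regularized version of this matrix has norm at most $\lambda$. These directions contribute at most $r\sqrt{p/\lambda}$ to the width.

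**Step 2: a coarse partition of the kernels.** After rescaling, the Gaussian matrix $\sum_jg_jA_j$ has small Schatten norms. By duality and Sudakov's inequality, $V_1$ splits into $e^{Cp/\lambda}$ cells whose Frobenius diameter, in the remaining directions, is at most $2\lambda/\sqrt p$. Choosing a cell costs $Cr\sqrt{p/\lambda}$.

**Step 3: a second-order process on each cell.** The squared support function of the ellipsoid of $K$ is $g^\top Kg$. Once centered, this is a degenerate second-order process that is linear in $K$. A second-moment bound shows that each cell contributes width at most $2\sqrt\lambda$.

**Step 4: removing the dependence on $n$.** A Gaussian projection onto $\mathbb R^p$ reduces the general case to $n=p$. Balancing $\sqrt\lambda$ against $r\sqrt{p/\lambda}$ gives the theorem.

**Discussion.** The classical noncommutative Khintchine inequality would lose a logarithm in Step 2. We avoid this loss by using the moment inequality of Bandeira, Boedihardjo and van Handel [4].

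### 4.3 Applications to classification and regression

**Classification.** Let $n_{\rm ag}(p,\gamma,\varepsilon,\delta)$ be the least sample size with the following property. For every choice of $p$ base kernels, some learner returns a classifier $h$ satisfying

$$
L(h)\le\inf_{f\in\mathcal F}L_\gamma(f)+\varepsilon
$$

with probability at least $1-\delta$, under every $\mathbb P$. Define $n_{\rm re}$ in the same way, but only over distributions with $L_\gamma(f)=0$ for some $f\in\mathcal F$.

**Corollary 4.3 (Sample complexity).** *For $p\ge1$, $0<\gamma\le1/2$ and $\varepsilon,\delta\in(0,1/100)$,*

$$
\sup_{\mathcal X,K_1,\dots,K_p}\operatorname{fat}_\gamma(\mathcal F)\asymp D(p,\gamma),\qquad
n_{\rm ag}\asymp\frac{D(p,\gamma)+\log(1/\delta)}{\varepsilon^2},\qquad
n_{\rm re}\asymp\frac{D(p,\gamma)+\log(1/\delta)}{\varepsilon}.
$$

*Any solution of (LKL) attains the agnostic bound. The lower bounds hold even for positive semidefinite base kernels with unit diagonal, and coefficients that sum to one.*

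**Regression.** Fix a design $\mathbf x$ and observe $y_i=f^\star(x_i)+g_i$, where $f^\star\in\mathcal F$ and the $g_i$ are independent standard Gaussians. Let $\hat v$ minimize $\|y-v\|^2$ over $\sqrt n\,\mathcal U(V_{\mathbf x})$. This is a semidefinite program, because $vv^\top\preceq K$ is equivalent to a linear matrix inequality by the Schur complement.

**Corollary 4.4 (Minimax regression rate).** *For all base kernels, all designs and all $f^\star\in\mathcal F$,*

$$
\mathbb E\,\frac1n\sum_{i=1}^n(\hat v_i-f^\star(x_i))^2\le C\Big(\frac1{\sqrt n}+\frac{p^{1/3}}{n^{2/3}}\Big).
$$

*Conversely, for every $p\le n^2$, there are $p$ base kernels and a design on which every estimator has worst-case risk at least $c(n^{-1/2}+p^{1/3}n^{-2/3})$.*

Both corollaries are proved in Appendix D.

## 5 Conclusion and perspectives

**Summary.** In the worst case, learning a signed combination of $p$ kernels at margin $\gamma$ is exactly as hard, up to constants, as learning a class of VC dimension $\sqrt p/\gamma+\gamma^{-2}$. The cost of selecting the kernel is the geometric mean of the two terms in the additive bound.

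**Limitations and future work.** The family used in our lower bound depends on $\gamma$, and particular base kernels can be much easier. The learner attaining the realizable rate is improper. We make no claim that it, or the exact minimization in (LKL), is computationally efficient. Determining the online mistake bound for these classes is a natural next question.

# Appendices

**Roadmap.** Appendix A discusses related bounds and the origin of our tools. Appendix B proves Proposition 3.1 and carries out the rescaling. Appendix C proves Theorem 4.2. Appendix D derives the statistical results. Appendix E collects the Gaussian inequalities used along the way.

**Notations.** For vectors, $\|\cdot\|$ is the Euclidean norm. For symmetric matrices, $\langle A,B\rangle=\operatorname{tr}(AB)$ and $\|A\|_q$ is the Schatten $q$-norm. In particular, $\|A\|_2$ is the Frobenius norm. Traces are not normalized.

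## A Further Discussion

**Constraints on the coefficients.** Cortes et al. [8] obtain a sample size of order $\sqrt p/\gamma^2$ for bounded base kernels under the constraint $\|\mu\|\le1$. Kloft and Blanchard [12] give localized bounds under norm constraints on nonnegative coefficients, with additional distributional assumptions. These results concern different classes. In (LKL), only the combined kernel is normalized, and cancellations allow $\mu$ to be arbitrarily large.

**Origin of the tools.** Squaring a Hilbert norm, so as to obtain a second-order process indexed only by the outer parameter, is the approach of Ying and Campbell [19] to kernel learning. El Khoury et al. [9] use it for kernel bilevel problems. Proposition B.1 is a matrix analogue of the leverage-score reweighting of Cohen et al. [7], and its variational proof follows the tradition of Lewis [15] and Forster [10]. Discarding a subspace before applying the inequalities of [4] is an idea that appears in work on matrix discrepancy [5]. The passage from local to global entropy in Lemma E.4 is classical (see, e.g., [18]), as is the ramp-loss argument in Appendix D [13].

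## B Preliminary Results

### B.1 Proof of Proposition 3.1

The set of pairs $(u,K)$ with $K\in V_1$ and $uu^\top\preceq K$ is closed. It is also bounded, since $\|u\|^2\le\operatorname{tr}K\le1$. This gives compactness and containment in the unit ball. Symmetry is clear. Convexity follows from that of $V_1$, because $z=tu+(1-t)u'$ satisfies

$$
zz^\top\preceq t\,uu^\top+(1-t)\,u'u'^\top\qquad(0\le t\le1).
$$

Now let $K\in\mathcal K$ have Gram matrix $\mathbf K$, and let $\|f\|_K\le1$. The reproducing property and Cauchy–Schwarz give $(\sum_ia_if(x_i))^2\le a^\top\mathbf Ka$ for all $a\in\mathbb R^n$. Hence $u=(f(x_i))_i/\sqrt n$ satisfies $uu^\top\preceq\mathbf K/n$, and $\operatorname{tr}(\mathbf K/n)\le1$. ∎

### B.2 Rescaling a space of matrices

**Proposition B.1.** *Let $V\subset\mathbb S^n$ have dimension $d$, with $1\le d\le p$, and let $\lambda,\eta>0$. There exist a matrix $0\prec S\preceq I$, an orthogonal projection $P$, and matrices $A_1,\dots,A_d\in\mathbb S^n$ such that:*

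1. *$SP=PS=P$ and $\operatorname{rank}(I-P)\le p/\lambda$;*
2. *$\sum_jA_j^2\preceq\lambda I$;*
3. *the Gram matrix $(\langle A_j,A_k\rangle)_{j,k}$ is at most $I$;*
4. *$\|S\Delta S\|_2^2\le\sum_j\langle A_j,S\Delta S\rangle^2+\eta\|\Delta\|_2^2$ for every $\Delta\in V$.*

*Proof.* **Choice of $S$.** Let $B_1,\dots,B_d$ be an orthonormal basis of $V$. For $W\succ0$, put $\Gamma(W)_{jk}:=\operatorname{tr}(B_jWB_kW)$. This is the Gram matrix of the matrices $W^{1/2}B_jW^{1/2}$, so $\Gamma(W)\succeq0$. Consider

$$
\Psi(W):=\tfrac12\log\det(\Gamma(W)+\eta I)-\lambda\log\det W,\qquad 0\prec W\preceq I.
$$

Since $\Psi(W)\ge\frac d2\log\eta-\lambda\log\det W$, the sublevel sets of $\Psi$ are compact. Let $W$ be a minimizer, write $\Gamma=\Gamma(W)$, and set

$$
S:=W^{1/2},\qquad M_j:=SB_jS,\qquad A_j:=\sum_k\big[(\Gamma+\eta I)^{-1/2}\big]_{jk}M_k,\qquad \Lambda:=\sum_jA_j^2 .
$$

Let $P$ be the orthogonal projection onto $\ker(I-W)$. Then $SP=PS=P$.

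**Items 3 and 4.** The Gram matrix of the $A_j$ is $\Gamma(\Gamma+\eta I)^{-1}\preceq I$. This proves item 3, and shows that $\operatorname{tr}\Lambda\le p$.

For $\Delta=\sum_ka_kB_k$, we have $\|\Delta\|_2=\|a\|$ and $\|S\Delta S\|_2^2=a^\top\Gamma a$. Since $t^2/(t+\eta)\ge t-\eta$ for $t\ge0$,

$$
\sum_j\langle A_j,S\Delta S\rangle^2=a^\top\Gamma^2(\Gamma+\eta I)^{-1}a\ge a^\top\Gamma a-\eta\|a\|^2 .
$$

This is item 4.

**Items 1 and 2.** For $H\in\mathbb S^n$, let $W_t:=S(I+tH)S$. Then

$$
\Gamma(W_t)_{jk}=\operatorname{tr}\big(M_j(I+tH)M_k(I+tH)\big).
$$

Using $\Lambda=\sum_{j,k}[(\Gamma+\eta I)^{-1}]_{jk}M_jM_k$, we obtain

$$
\frac{\mathrm d}{\mathrm dt}\Psi(W_t)\Big|_{t=0}=\langle H,\Lambda-\lambda I\rangle .
$$

This derivative is nonnegative whenever $W_t$ is feasible for small $t>0$. Every $H\preceq0$ gives a feasible direction, so $\Lambda\preceq\lambda I$.

The choice $H=I-P$ is also feasible, because it commutes with $W$ and increases only those eigenvalues of $W$ that are below one. Therefore

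$$
\lambda\operatorname{rank}(I-P)\le\langle I-P,\Lambda\rangle\le\operatorname{tr}\Lambda\le p. \qquad∎
$$

## C The Localized Maximal Inequality

### C.1 A coarse partition of the kernels

**Proposition C.1.** *Let $p\ge2$ and $\lambda\ge2$, and let $V\subset\mathbb S^p$ have dimension at most $p$. There exist an orthogonal projection $P$ with $\operatorname{rank}(I-P)\le p/\lambda$, and a partition of $V_1$ into at most $e^{Cp/\lambda}$ cells, such that*

$$
\|P(K-K')P\|_2\le2\lambda/\sqrt p
$$

*whenever $K$ and $K'$ lie in the same cell.*

*Proof.* The case $V=\{0\}$ is trivial. Otherwise, put $\rho:=\lambda/\sqrt p$ and apply Proposition B.1 with $\eta=\rho^2/2$. Define the linear map

$$
T:V\to\mathbb R^d,\qquad T(\Delta):=(\langle A_j,S\Delta S\rangle)_{j\le d}.
$$

Let $\Delta=K-K'$ with $K,K'\in V_1$. Then $\|\Delta\|_2^2\le2$, since $\|K\|_2,\|K'\|_2\le1$ and $\langle K,K'\rangle\ge0$. Using $S\preceq I$ and item 4,

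$$
\|S\Delta S\|_1\le2,\qquad \|S\Delta S\|_2^2\le\|T(\Delta)\|^2+\rho^2. \tag{1}
$$

**A moment bound.** Let $G:=\sum_jg_jA_j$, with independent standard Gaussians $g_j$, and let $m:=\lceil\lambda^{1/3}\rceil$. Then $2\le m\le2\lambda^{1/3}$. Also $\lambda^{1/m}\le e^{3/e}<4$, because $\lambda^{-1/3}\log\lambda\le3/e$.

By items 2 and 3, Lemma E.2 applies with $\sigma\le\sqrt\lambda$ and $\nu\le1$. Together with Jensen's inequality, it gives

$$
\mathbb E\|G\|_{2m}\le p^{1/(2m)}\big(2\sqrt\lambda+2m^{3/4}\lambda^{1/4}\big)\le6\sqrt\lambda\,p^{1/(2m)}. \tag{2}
$$

**Local widths.** Let $U\subset T(V_1)$ have diameter at most $s$, where $s\ge\rho$. Fix $K'\in V_1$ with $T(K')\in U$. Take any $K\in V_1$ with $T(K)\in U$, and put $\Delta=K-K'$. By (1), $\|S\Delta S\|_2\le2s$. Hölder's inequality for Schatten norms, followed by interpolation, gives

$$
\langle g,T(\Delta)\rangle=\langle G,S\Delta S\rangle\le\|G\|_{2m}\,\|S\Delta S\|_1^{1-1/m}\,\|S\Delta S\|_2^{1/m}\le2s^{1/m}\|G\|_{2m}.
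$$

By (2) and the translation invariance of the width,

$$
w(U)\le12\sqrt\lambda\,(s\sqrt p)^{1/m}=12\sqrt\lambda\,\lambda^{1/m}(s/\rho)^{1/m}\le48\sqrt{\lambda s/\rho}.
$$

Since $\lambda/\rho^2=p/\lambda$, this says that $w(U)^2\le48^2(p/\lambda)\,s\rho$.

**The partition.** Lemma E.4 now partitions $T(V_1)$ into at most $e^{Cp/\lambda}$ sets of diameter at most $\rho$. Take their preimages in $V_1$ as cells. For a difference $\Delta$ within one cell, (1) gives $\|S\Delta S\|_2\le2\rho$. The claim follows because $P\Delta P=P(S\Delta S)P$. ∎

### C.2 The case $n=p$

**Proposition C.2.** *There is a universal constant $C_1$ such that, under the assumptions of Proposition C.1 and for every $r\ge0$,*

$$
w(\mathcal U_r(V))\le2\sqrt\lambda+C_1r\sqrt{p/\lambda}.
$$

*Proof.* Take $P$ and the partition from Proposition C.1. For a cell $\mathcal C$, let

$$
U_{\mathcal C}:=\{u:\|u\|\le r,\ uu^\top\preceq K\text{ for some }K\in\mathcal C\}.
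$$

The union of these sets is $\mathcal U_r(V)$. Fix $K_0\in\mathcal C$ and put $Z:=gg^\top-I$. If $uu^\top\preceq K$ with $K\in\mathcal C$, then

$$
\langle g,Pu\rangle^2\le g^\top PKPg=\operatorname{tr}(PKP)+\langle Z,PK_0P\rangle+\langle Z,P(K-K_0)P\rangle .
$$

The first term is at most one. The second does not depend on $K$ and has mean zero. In the third, the matrix $P(K-K_0)P$ has Frobenius norm at most $2\lambda/\sqrt p$, and it lies in the space $PVP$ of dimension at most $p$. Jensen's inequality and Lemma E.3 therefore give

$$
w(PU_{\mathcal C})^2\le1+\frac{2\lambda}{\sqrt p}\sqrt{2p}\le4\lambda .
$$

There are at most $e^{Cp/\lambda}$ cells, so Lemma E.1(c) yields

$$
w(P\,\mathcal U_r(V))\le2\sqrt\lambda+Cr\sqrt{p/\lambda}.
$$

The remaining directions add at most $r\,\mathbb E\|(I-P)g\|\le r\sqrt{p/\lambda}$. ∎

### C.3 Proof of Theorem 4.2

Replacing $p=1$ by $p=2$ changes only the constant, so assume $p\ge2$. Write $U:=\mathcal U_r(V)$ and $\omega:=w(U)$, which is finite. Let $R$ be a $p\times n$ matrix with independent $\mathcal N(0,1/p)$ entries. Define

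$$
\tau^2:=\max\Big\{1,\ \sup_{K\in V_1}\operatorname{tr}(RKR^\top)\Big\},\qquad r':=\sup_{u\in U}\|Ru\| .
$$

**Effect of the projection.** For $K\in V_1$, we have $\operatorname{tr}(RKR^\top)=\operatorname{tr}K+\langle R^\top R-I,K\rangle$ and $\|K\|_2\le1$. Lemma E.3 with $N=p$ gives $\mathbb E\tau^2\le1+\sqrt2$, and so $\mathbb E\tau\le2$. Lemma E.1(d) gives $\mathbb Er'\le r+\omega/\sqrt p$.

Let $g\in\mathbb R^p$ be a standard Gaussian vector independent of $R$. Conditionally on $g$, the vector $R^\top g$ has law $\mathcal N(0,p^{-1}\|g\|^2I)$. Hence

$$
\mathbb E_R\,w(RU)=\frac{\mathbb E\|g\|}{\sqrt p}\,\omega\ge\frac\omega2 .
$$

**Reduction to $n=p$.** The space $RVR^\top\subset\mathbb S^p$ has dimension at most $p$. If $uu^\top\preceq K$ with $K\in V_1$, then $(Ru/\tau)(Ru/\tau)^\top\preceq RKR^\top/\tau^2$, and the matrix on the right has trace at most one. Thus

$$
RU\subset\tau\,\mathcal U_{r'/\tau}(RVR^\top).
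$$

For every $\lambda\ge2$, Proposition C.2 gives $w(RU)\le2\tau\sqrt\lambda+C_1r'\sqrt{p/\lambda}$. Taking expectations over $R$,

$$
\frac\omega2\le4\sqrt\lambda+C_1r\sqrt{\frac p\lambda}+\frac{C_1\omega}{\sqrt\lambda}.
$$

Choose $\lambda:=2+16C_1^2+r\sqrt p$. The last term is then at most $\omega/4$, and the middle term is at most $C_1\sqrt\lambda$. We conclude that

$$
\omega\le4(4+C_1)\sqrt\lambda\le C\sqrt{1+r\sqrt p}. \qquad∎
$$

## D Generalization Properties

In this section, $D$ stands for $D(p,\gamma)$.

### D.1 Bounded Lipschitz images

**Proposition D.1.** *Let $V\subset\mathbb S^n$ have dimension at most $p$. If $\Phi$ is a $(1/\gamma)$-Lipschitz map from $\mathcal U(V)$ into a Euclidean unit ball, then $w(\Phi(\mathcal U(V)))\le C\sqrt D$.*

*Proof.* Let $U\subset\mathcal U(V)$ have diameter at most $s$, where $s\ge\gamma$, and fix $u_0\in U$. By convexity and symmetry, $(U-u_0)/2\subset\mathcal U_s(V)$. Theorem 4.2 gives

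$$
w(U)^2\le C(1+s\sqrt p)\le C(s/\gamma+s\sqrt p)=CDs\gamma . \tag{3}
$$

By Lemma E.4, $\mathcal U(V)$ splits into at most $e^{CD}$ sets $U_j$ of diameter at most $\gamma$. By Lemma E.1(a) and (3) with $s=\gamma$,

$$
w(\Phi(U_j))\le w(U_j)/\gamma\le C\sqrt D .
$$

All the sets $\Phi(U_j)$ lie in the unit ball. By Lemma E.1(c), taking their union adds at most $C\sqrt D$. ∎

### D.2 Proof of Theorem 4.1

Let $\varphi(t):=\min\{1,\max\{0,1-t/\gamma\}\}$. This function is $(1/\gamma)$-Lipschitz and satisfies $\mathbf 1\{t\le0\}\le\varphi(t)\le\mathbf 1\{t<\gamma\}$. Let $\xi$ be uniform on $\{\pm1\}^n$. Writing $g_i=\xi_i|g_i|$ and applying Jensen's inequality gives, for every bounded $U$,

$$
\mathbb E\sup_{u\in U}\langle\xi,u\rangle\le\sqrt{\pi/2}\;w(U). \tag{4}
$$

**Induction.** By symmetrization and McDiarmid's inequality, with probability at least $1-\delta$,

$$
\sup_{f\in\mathcal F}\Big(\mathbb E\varphi(yf(x))-\frac1n\sum_i\varphi(y_if(x_i))\Big)\le\frac2n\,\mathbb E\sup_{f\in\mathcal F}\sum_i\xi_i\varphi(y_if(x_i))+\sqrt{\frac{\log(1/\delta)}{2n}} .
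$$

For a fixed sample, the map $\Phi(u):=n^{-1/2}(\varphi(\sqrt n\,y_iu_i))_{i\le n}$ is $(1/\gamma)$-Lipschitz with values in the unit ball. By Proposition 3.1, (4) and Proposition D.1, the first term on the right is at most $C\sqrt{D/n}$. The two bounds on $\varphi$ give item 1.

**Transduction.** For $u\in\mathcal U(V_{\mathbf x})\subset\mathbb R^{2n}$, put

$$
\Phi(u):=n^{-1/2}\Big(\varphi(\sqrt{2n}\,y_{n+i}u_{n+i})-\varphi(\sqrt{2n}\,y_iu_i)\Big)_{i\le n}.
$$

This map is $(2/\gamma)$-Lipschitz with values in the unit ball. Let $F(\xi):=n^{-1/2}\sup_u\langle\xi,\Phi(u)\rangle$. For every admissible $v$, the test error minus the training margin error is at most $F(1,\dots,1)$.

Exchanging examples $i$ and $n+i$ preserves the law of the sample, and exchanges the same two coordinates of $\mathcal U(V_{\mathbf x})$. Hence $F(1,\dots,1)$ has the same law as $F(\xi)$.

Now condition on the sample. Since $D(p,\gamma/2)\le4D$, (4) and Proposition D.1 give $\mathbb E_\xi F(\xi)\le C\sqrt{D/n}$. Changing one sign changes $F$ by at most $2/n$, so McDiarmid's inequality gives item 2. ∎

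### D.3 A family attaining the bounds

**Proposition D.2.** *Let $p\ge1$ and $0<\gamma\le1/2$. There exist a finite set $\mathcal X$ with $|\mathcal X|\ge\max\{4,D/4\}$, and $p$ positive semidefinite base kernels with unit diagonal, such that $\gamma\xi\in\mathcal F$ for every $\xi:\mathcal X\to\{\pm1\}$. Only combinations whose coefficients sum to one are needed.*

*Proof.* Let $b:=\lfloor\gamma^{-2}\rfloor\ge4$ and $s:=\max\{1,\lfloor\sqrt{p/b}\rfloor\}$. Let $\mathcal X$ consist of $b$ blocks of $s$ points. We have $b\ge\frac45\gamma^{-2}$ and $bs\ge\max\{b,\sqrt{pb}/2\}$. Therefore

$$
D\le(\sqrt5+5/4)\,bs\le4|\mathcal X| .
$$

As base kernels, take the identity matrix $I$, together with $K_{xx'}:=I+e_xe_{x'}^\top+e_{x'}e_x^\top$ for each unordered pair of distinct points in the same block. These matrices are positive semidefinite with unit diagonal. Their number is $1+bs(s-1)/2$, which equals one if $s=1$ and is at most $bs^2\le p$ otherwise. Repeat $I$ as needed to obtain exactly $p$ kernels.

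Given $\xi$, consider

$$
K:=I+\sum_{\{x,x'\}}\xi(x)\xi(x')\,(K_{xx'}-I),
$$

where the sum runs over the same pairs. Its coefficients sum to one. It is the kernel of the feature map $\phi(x):=\xi(x)e_{\operatorname{block}(x)}\in\mathbb R^b$, so $K\in\mathcal K$. The vector $\theta:=\gamma(1,\dots,1)$ has norm $\gamma\sqrt b\le1$, and $\langle\theta,\phi(x)\rangle=\gamma\xi(x)$. ∎

### D.4 Proof of Corollary 4.3

**Fat-shattering dimension.** Suppose that $x_1,\dots,x_d$ are $\gamma$-shattered with thresholds $t_i$. Let $\operatorname{clip}$ denote the projection onto $[-1,1]$, and put

$$
\Phi(u):=d^{-1/2}\Big(\operatorname{clip}\big((\sqrt d\,u_i-t_i)/\gamma\big)\Big)_{i\le d}.
$$

This map is $(1/\gamma)$-Lipschitz with values in the unit ball. By Proposition 3.1, $\Phi(\mathcal U(V_{\mathbf x}))$ contains $\{\pm d^{-1/2}\}^d$, whose width is $\sqrt{2d/\pi}$. Proposition D.1 gives $d\le CD$. The lower bound follows from Proposition D.2.

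**Agnostic upper bound.** Let $\hat f$ solve (LKL). Choose $f\in\mathcal F$ with $L_\gamma(f)$ within $\varepsilon/2$ of the infimum. Apply Theorem 4.1 to $\hat f$ and Hoeffding's inequality to $f$, each with confidence $1-\delta/2$. Since $\widehat L_\gamma(\hat f)\le\widehat L_\gamma(f)$, with probability at least $1-\delta$,

$$
L(\hat f)\le L_\gamma(f)+C\sqrt{(D+\log(2/\delta))/n}.
$$

The last term is at most $\varepsilon/2$ at the stated sample size.

**Realizable upper bound.** Following [2], associate with each $f\in\mathcal F$ the partial classifier that equals $\operatorname{sign}f(x)$ when $|f(x)|\ge\gamma$ and is undefined elsewhere. This partial class has VC dimension at most $\operatorname{fat}_\gamma(\mathcal F)\le CD$.

Aden-Ali et al. [1] prove that every partial class of VC dimension $d$ has a learner with the following guarantee: under every realizable distribution, its error is at most $C(d+\log(2/\delta))/n$ with probability at least $1-\delta$. This gives the upper bound on $n_{\rm re}$.

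**Lower bounds.** For the family of Proposition D.2, every labeling $\xi$ of $\mathcal X$ satisfies $\gamma\xi\in\mathcal F$ and $L_\gamma(\gamma\xi)=L(\xi)$. A learner for this family is therefore a PAC learner for the class of all labelings of $\mathcal X$. That class has VC dimension $d\ge\max\{4,D/4\}$.

For $\varepsilon,\delta<1/100$, learning such a class requires $c(d+\log(1/\delta))/\varepsilon^2$ examples in the agnostic case, and $c(d+\log(1/\delta))/\varepsilon$ in the realizable case [3, Theorems 5.2 and 5.3]. ∎

### D.5 Proof of Corollary 4.4

**Upper bound.** Let $v^\star:=(f^\star(x_i))_i$ and $u:=(\hat v-v^\star)/(2\sqrt n)$. By Proposition 3.1, $u\in\mathcal U(V_{\mathbf x})$. The inequality $\|y-\hat v\|^2\le\|y-v^\star\|^2$ rearranges to

$$
\|u\|^2\le\langle g,u\rangle/\sqrt n .
$$

For $r>0$, put $Z_r:=\sup_{z\in\mathcal U_r(V_{\mathbf x})}\langle g,z\rangle$. If $\|u\|>r$, then $ru/\|u\|\in\mathcal U_r(V_{\mathbf x})$, and so $\|u\|\le Z_r/(r\sqrt n)$.

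The set $\mathcal U_r(V_{\mathbf x})$ lies in the unit ball, so $\operatorname{Var}Z_r\le1$ by Lemma E.1(c). Theorem 4.2 then gives $\mathbb EZ_r^2\le C(1+r\sqrt p)$. Hence

$$
\mathbb E\|u\|^2\le r^2+C\Big(\frac1{nr^2}+\frac{\sqrt p}{nr}\Big).
$$

With $r^2=n^{-1/2}+p^{1/3}n^{-2/3}$, the right side is at most $Cr^2$. The risk equals $4\,\mathbb E\|u\|^2$.

**Lower bound.** Set $\gamma^2:=\frac14\max\{n^{-1/2},p^{1/3}n^{-2/3}\}$. Then $\gamma\le1/2$. Moreover $D\ge n\gamma^2$, because either $\gamma^{-2}=16n\gamma^2$ or $\sqrt p/\gamma=8n\gamma^2$.

We can therefore choose $d:=\lceil n\gamma^2/4\rceil\le n$ points in the domain of Proposition D.2. Spread the design over them as evenly as possible. Each point then appears at most $2n/d\le8/\gamma^2$ times.

Draw $f^\star=\gamma\xi$ with independent uniform signs. Only the observations made at the point $x_i$ carry information about $\xi(x_i)$. Any estimate of this sign is thus wrong with probability at least $\Pr(\mathcal N(0,1)>\sqrt8)$. Whenever $\hat v_i$ has the wrong sign, its squared error is at least $\gamma^2$. The Bayes risk, and hence the worst-case risk, is at least $c\gamma^2$. ∎

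## E Auxiliary Technical Lemmas

**Lemma E.1 (Standard Gaussian inequalities; see [6, 17]).** *Let $U\subset\mathbb R^n$ be bounded and nonempty.*

- **(a)** *(Sudakov–Fernique.) The width is translation invariant, and $w(\Phi(U))\le\ell\,w(U)$ for every $\ell$-Lipschitz map $\Phi$ into a Euclidean space.*
- **(b)** *(Sudakov.) For every $s>0$, the set $U$ can be partitioned into at most $\exp(Cw(U)^2/s^2)$ sets of diameter at most $s$.*
- **(c)** *(Concentration.) Suppose that $U$ lies in the ball of radius $r$ about the origin. Then $Z=\sup_{u\in U}\langle g,u\rangle$ satisfies $\mathbb Ee^{t(Z-\mathbb EZ)}\le e^{t^2r^2/2}$ for all real $t$, and $\operatorname{Var}Z\le r^2$. Consequently, for subsets $U_1,\dots,U_N$ of that ball,*

$$
w\Big(\bigcup_jU_j\Big)\le\max_jw(U_j)+r\sqrt{2\log N}.
$$

- **(d)** *(Chevet–Gordon.) If $U$ lies in the ball of radius $r$ about the origin and $G$ is a $p\times n$ matrix of independent standard Gaussians, then $\mathbb E\sup_{u\in U}\|Gu\|\le w(U)+r\sqrt p$.*

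**Lemma E.2 ([4, Theorem 2.7 and Lemma 2.5]).** *Let $p\ge2$ and $A_1,\dots,A_d\in\mathbb S^p$. Let $G=\sum_jg_jA_j$, with independent standard Gaussians $g_j$. Denote by $\sigma^2$ the operator norm of $\sum_jA_j^2$. Denote by $\nu^2$ the operator norm of the covariance matrix of the entries of $G$, which equals that of the Gram matrix $(\langle A_j,A_k\rangle)_{j,k}$. Then, for every integer $m\ge1$,*

$$
\Big(\frac1p\,\mathbb E\operatorname{tr}G^{2m}\Big)^{1/(2m)}\le2\sigma+2m^{3/4}\sqrt{\sigma\nu}.
$$

**Lemma E.3 (A second-order process).** *Let $V\subset\mathbb S^n$ have dimension at most $p$. Let $g^{(1)},\dots,g^{(N)}$ be independent standard Gaussian vectors in $\mathbb R^n$, and put $Z=\frac1N\sum_ig^{(i)}g^{(i)\top}-I$. Then*

$$
\mathbb E\sup_{M\in V,\ \|M\|_2\le1}\langle Z,M\rangle\le\sqrt{2p/N}.
$$

*Proof.* For an orthonormal basis $(M_j)$ of $V$, the supremum equals $(\sum_j\langle Z,M_j\rangle^2)^{1/2}$. Each $\langle Z,M_j\rangle$ has mean zero and variance $2\|M_j\|_2^2/N=2/N$. Jensen's inequality concludes the proof. ∎

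**Lemma E.4 (From local widths to a partition).** *Let $U$ be a bounded subset of a Euclidean space, and let $a,\rho>0$. Suppose that, for every $s\ge\rho$, each nonempty $U'\subset U$ of diameter at most $s$ satisfies $w(U')^2\le as\rho$. Then $U$ can be partitioned into at most $e^{Ca}$ sets of diameter at most $\rho$.*

*Proof.* Let $i\ge1$. By Lemma E.1(b), a subset of $U$ of diameter at most $2^i\rho$ splits into at most $\exp(4Ca2^{-i})$ sets of diameter at most $2^{i-1}\rho$. Start from an index $i$ for which $2^i\rho$ exceeds the diameter of $U$, and refine down to $i=1$. The final number of sets is at most

$$
\exp\Big(4Ca\sum_{i\ge1}2^{-i}\Big)=e^{4Ca}. \qquad∎
$$
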